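# Router-proof confidence costs log loss, and how much it costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade passes a query to a stronger model when a weak model seems likely to fail. Zhang and Hardt (2026) show that a learned router catches at most $O(\sqrt{\delta+\Delta})$ more weak-model errors than the model's own confidence does. Here $\delta$ is the model's log-loss suboptimality and $\Delta$ is the loss that the router's parameters could remove. We determine how far a good choice of weak model can improve this guarantee. In the worst case over tasks and escalation rates, the answer has order $\Delta^{2/3}/(\Delta+\delta)^{1/6}$, which *decreases* with the suboptimality allowed. First, we attain this rate for any number of answers by folding routers into the model's confidence. Second, we construct a task with a nearly linear scaling law on which no model does better, however it is trained. On this task the square-root bound is tight for every loss-optimal model, and the models that are hardest to beat are necessarily suboptimal. With no constraint on loss, the best guarantee for $P$-parameter models against $Q$-parameter routers on binary tasks has order $(Q/P)^{2/3}$, provided $Q$ exceeds roughly $P^{1/4}$.

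## 1 Introduction

The simplest cascade escalates the queries on which its weak model is least confident (Jitkrittum et al., 2023). A learned router may choose better. Zhang and Hardt (2026) limit its advantage using the model's distance from the best log loss at its size, and their limit is smallest for a loss-optimal model. But are loss-optimal models the ones that leave a router the least to do, and how little can any model leave?

We study a model's *routability*: the most additional errors that a small router can catch over confidence routing, at any escalation rate. Our starting point is that *log loss undervalues information that is useful for routing*. Splitting a group of tied queries by $\pm a$ in error probability is worth order $a$ to a router, but only order $a^2$ in log loss. A loss minimizer may therefore spend its parameters elsewhere. We compute the worst-case price of reversing that choice.

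### 1.1 Our Contributions

**Suboptimality can make confidence harder to beat.** Routers for several escalation rates can be folded into one model's confidence at once (Proposition 1). A router at any other rate then still yields progress on a combined objective (Lemma 1). Repeating these steps improves on the square-root bound, with no noise or calibration assumption (Theorem 1).

**No model does better.** We construct a binary task on which every model, across a wide range of sizes, is beaten by a small polynomial-time router at the matching rate (Theorem 2). The strong model is always right, so the gain is a gain in cascade accuracy. Together, the two results give the worst-case law (Corollary 2)

$$
\boxed{\;\textit{least routability}\;\asymp\;\frac{(\textit{capacity gain})^{2/3}}{(\textit{capacity gain}+\textit{suboptimality})^{1/6}}\;}
$$

The table compares our results with what follows from Zhang and Hardt's bound.

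| Weak model | Earlier guarantee | This paper, worst case |
|---|---|---|
| Loss-optimal | $O(\sqrt\Delta)$ | $\Omega(\sqrt\Delta)$ |
| Best with suboptimality at most $\delta$, for $\delta\gg\Delta$ | $O(\sqrt\Delta)$ | $\Theta(\Delta^{2/3}\delta^{-1/6})$ |
| Best with $P$ parameters | $O(\sqrt{Q/P})$ | $\Theta((Q/P)^{2/3})$ |

**Main takeaway.** Lowering loss and removing the need for a router eventually become competing goals. Reducing routability by a factor $R$ below $\sqrt\Delta$ costs suboptimality of order $R^6\Delta$ in the worst case.

## 2 Related Work

**Confidence and routing.** Jitkrittum et al. (2023) describe when confidence is a good deferral rule. Gollakota et al. (2025) relate predicting a model's loss to finding multicalibration violations. Rabanser and Papernot (2025) bound ranking error by the square root of the loss-prediction advantage, and Perez-Lebel et al. (2025) bound decision regret through grouping loss. Our setting comes from Zhang and Hardt (2026), as does the logit correction that turns a router into a loss reduction. We give the first matching lower bound for their routing theorem that we know of, and show when another choice of model escapes it.

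**Loss minimization and multicalibration.** Our iteration follows the potential argument of Hébert-Johnson et al. (2018). Błasiok et al. (2024) show that loss-optimal networks have multicalibration error $O(\sqrt{Q/P})$ at most sizes. They also give the closest earlier lower bound: for juntas, this order of multiaccuracy error can be unavoidable for every model. A multiaccuracy violation need not help a router, and routability turns out to have a different exponent.

**Omniprediction.** An omnipredictor serves many decision problems at once (Gopalan et al., 2022), including constrained ones (Hu et al., 2023). Gibbs and Tibshirani (2025) combine predictors for a grid of thresholds, an idea we also use. Casacuberta et al. (2026) obtain omniprediction from $O(\varepsilon^{-2})$ calls to a conditional multiaccuracy oracle, or $O(\varepsilon^{-1})$ calls when best responses are smooth. Our competitors change with the model because they share its parameters. This is closer to swap omniprediction (Gopalan et al., 2023).

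**Training for selective prediction.** Earlier methods train for a target coverage (Geifman and El-Yaniv, 2019) or for the area under the risk–coverage curve (Franc et al., 2023). Our objective adds to log loss a discretization of the generalized area of Traub et al. (2024). We show that this combination attains the optimal trade-off.

**Moving mass on a line.** Paterson et al. (2009) solve the maximum overhang problem by tracking both the second moment and the spread of a distribution. Our two objective terms play similar roles. Our hard task adapts the greedy splitting rule studied by Florescu et al. (2018), and hides each split behind the inner-product predicate of Goldreich and Levin (1989).

## 3 Suboptimality Can Make Confidence Harder to Beat

This section constructs models with low routability. Appendix A.1 contains the proofs.

### 3.1 Problem Definition

A task is a distribution of queries $X$ and answers $Y\in\{0,\dots,K-1\}$, with $K\ge2$. We include independent auxiliary random draws in $X$, so models and routers may randomize.

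A model $f(y\mid x)$ has *confidence* $\max_y f(y\mid x)$. Its answer $\hat f(x)$ is the smallest maximizer, and $Z=\mathbf 1\{Y=\hat f(X)\}$. Its loss is $L(f)=\mathbb E[-\log f(Y\mid X)]$, in nats.

Let $\mathcal F_P$ be the models with at most $P$ parameters. Following Zhang and Hardt, we assume that the *floor* $L^*(P)=\min_{f\in\mathcal F_P}L(f)$ is attained. The *suboptimality* of $f$ is $\delta_P(f)=L(f)-L^*(P)$.

A *budget-$Q$ router* is an escalation decision $B(X)\in\{0,1\}$ that uses at most $Q$ parameters beyond those of $f$, including any threshold. Its rate is $\rho=\mathbb E B$. Confidence routing $B_{f,\rho}$ escalates the least confident fraction $\rho$, with random tie-breaking. We define the router's *advantage* and the model's *routability* by

$$
\operatorname{adv}(B)=\mathbb E\big[(B-B_{f,\rho})(1-Z)\big],\qquad G_Q(f)=\sup_{B\text{ of budget }Q}\operatorname{adv}(B).
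$$

In this notation, Theorem 2 of Zhang and Hardt (2026), which charges two parameters for two real scalars, reads

$$
\operatorname{adv}(B)\le\sqrt{\min\{\rho,1-\rho\}\big[\delta_P(f)+L^*(P)-L^*(P+Q+2)\big]}. \tag{1}
$$

They count shared parameters once and do not charge for fixed operations. We do the same, but charge for scalars by the bit so that our two bounds apply to the same model class.

**Assumption 1 (Closure).** Each explicit procedure in this paper may be applied to existing components and may call them repeatedly. If it needs $k$ bits of further information, it adds at most $k+C_0\log(k+2)$ parameters.

Throughout, $c$ and $C$ are positive constants that depend only on $C_0$.

### 3.2 Routers Can Be Folded into Confidence

A *policy* $b(y\mid x)\ge0$ gives the probability of keeping query $x$ and answering $y$. Write $|b|=\sum_y b(y\mid X)\le1$. The policy has rate $1-\mathbb E|b|$ and value $\operatorname{val}(b)=\mathbb E\,b(Y\mid X)$. Confidence routing is the policy
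$$a_{f,\rho}=(1-B_{f,\rho})\mathbf 1\{y=\hat f\}.$$

Fix rates $\rho_1,\dots,\rho_n$ and a weight $\beta$. For a model $f$ and policies $b=(b_1,\dots,b_n)$, define

$$
J(f;b)=L(f)-\frac\beta n\sum_{j=1}^n\operatorname{val}(b_j),\qquad J(f)=J(f;a_{f,\rho_1},\dots,a_{f,\rho_n}).
$$

The policies in $J(f;b)$ may disagree about the answer and about the order of escalation. The next result shows that this freedom gives essentially no benefit. Call a model *$\zeta$-smooth* if its confidence has density at most $2/\zeta$.

**Proposition 1 (Folding).** *Let $\beta\le1$ and $\zeta\le\min\{\beta,1/4\}$ be powers of two. Suppose $L(f)<\infty$ and each $b_j$ has rate within $\zeta$ of $\rho_j$. There is a $\zeta$-smooth model $f'$, computed from $f$, $b$ and $O(n\log(1/\zeta))$ bits, such that*

$$
\boxed{J(f')\le J(f;b)+9\zeta.}
$$

### 3.3 Folding Beats the Square Root

The objective mentions only $n$ rates, but a router at any rate can be used to lower it.

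**Lemma 1 (Progress from any rate).** *Let $\rho_j=j/n$ and $L(f)<\infty$. If a router $B$ has advantage $\gamma>0$, then there are a model $g$ and policies $b_j$ of rates $j/n$ with*

$$
J(f)-J(g;b)\ge\min\Big\{\frac{\beta\gamma}{4n},\ \frac{n\gamma^2}{16}\Big\}.
$$

*They are computed from $f$, $B$, one scalar, and confidence routing at no more than $n+3$ rates.*

Log loss alone guarantees progress of order $\gamma^2$. Balancing the two terms above gives order $\sqrt\beta\,\gamma^{3/2}$. The floor limits the total progress available, so the process must reach a model that no router beats by much.

**Theorem 1 (Models with low routability).** *Under Assumption 1, let $m\ge1$ be an integer, $H\in(0,1]$, and $Q\ge Cm^{1/3}\log(2m/H)$. If some $f_0\in\mathcal F_{P-2mQ}$ has $\delta_P(f_0)\le H$, then some $f\in\mathcal F_P$ satisfies*

$$
\boxed{\delta_P(f)\le3H,\qquad G_Q(f)\le\frac{50\sqrt H}{m^{2/3}}.}
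$$

We now express this through the capacity gain $\Delta$ per $Q$ parameters.

**Corollary 1 (Trading loss for routability).** *Under Assumption 1, let $\Delta>0$ satisfy $L^*(P-iQ)-L^*(P)\le i\Delta$ for all integers $0\le i\le P/(2Q)$, and let $Q\ge C\Delta^{-1/3}\log(1/\Delta)$. For every $\delta$ with $6\Delta\le\delta\le\min\{1,\Delta P/Q\}$, some $f\in\mathcal F_P$ has*

$$
\delta_P(f)\le\delta,\qquad G_Q(f)\le110\,\Delta^{2/3}\delta^{-1/6}.
$$

For a power-law floor, the hypothesis holds with $\Delta$ within a constant factor of the capacity gain in (1). When $\delta<6\Delta$, the law in Section 1.1 has order $\sqrt\Delta$, which (1) already gives for a loss-optimal model.

**Additional result.** If the escalation rate is fixed in advance, $m^{2/3}$ improves to $m$ (Proposition 2, Appendix A.2). The exponent $2/3$ therefore arises from serving all rates with one model.

## 4 No Model Does Better

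We now match these bounds. Appendix A.3 contains the proofs. The lower bound needs parameters to hold a bounded amount of information.

**Assumption 2 (Parameters are bits).** $|\mathcal F_P|\le2^{P+1}$ for every $P$.

Both assumptions hold when models are programs built from our procedures, and any other fixed instructions, with budget equal to their length in a self-delimiting code. Parameters with a fixed number of bits only rescale $P$ and $Q$.

### 4.1 Task Setup

The task has two types of query. *Recall* queries offer the best return in log loss per stored bit. *Walk* queries offer a smaller return, but the next unknown step of the walk is always valuable to a router.

Let $M$ be a large power of four. Let $U=(U_1,\dots,U_M)$ be uniform on $\{1,\dots,M\}^M$, and let $\xi_1,\dots,\xi_{2M}$ be independent fair signs, independent of $U$.

**Lemma 2 (A walk that always splits a large tie).** *For $1\le i\le M$, there are levels $|v_i|\le2\sqrt i$ and step sizes $d_i=d_i(U_{\le i},\xi_{<i})\ge0$ such that $S_i=\sum_{l\le i}d_l\xi_l$ is an integer and*

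$$
\mathbb E S_i^2\le2i,\qquad |S_i|\le3\sqrt i,\qquad \mathbb E\big[d_i\mathbf 1\{S_{i-1}=v_i\}\big]\ge\frac{i^{-1/6}}{144}.
$$

*The levels and step sizes are computable in time polynomial in $M$.*

Set $p_i=\frac12+S_i/(8\sqrt M)$, with $S_0=0$.

We hide the signs behind keys. Each type $T\in\{1,2\}$ has $2M$ keys of $q$ bits, and $\theta^T_{\le i}\in\mathbb F_2^{iq}$ is the concatenation of its first $i$ keys. A query consists of independent uniform variables $T$, $U$, and $(x_i,e_i)\in\mathbb F_2^{iq}\times\mathbb F_2$ for $i\le2M$. Its signs are

$$
\xi_i=(-1)^{\langle\theta^T_{\le i},\,x_i\rangle+e_i}.
$$

These are independent fair signs for any choice of keys. The answer is

$$
Y=\begin{cases}\mathbf 1\{\xi_{U_1}=1\},&T=1\ \text{(recall)},\\[2pt] \mathbf 1\big\{\sum_{l=1}^M2^{-l}\mathbf 1\{\xi_{M+l}=1\}<p_M\big\},&T=2\ \text{(walk)}.\end{cases}
$$

Since $p_M$ is a multiple of $2^{-M}$, walk queries satisfy $\Pr(Y=1\mid U,\xi_{\le k})=p_k$ for every $k\le M$.

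### 4.2 From Stored Keys to Routing Advantage

A model might store fragments of keys, combine them, or try to conceal them. The next lemma handles all such models. Each one behaves as if it knew no more than two prefixes of keys, and a router can recover those prefixes. Write $s=f(1\mid X)$ and $\varepsilon=M^{-2}$.

**Lemma 3 (A model's keys can be recovered).** *Under Assumption 2, if $q\ge C\log M$, the keys can be chosen so that the following holds for every $P$. Each $f\in\mathcal F_P$ has indices $k_1,k_2\in\{0,\dots,2M\}$ such that:*

*(a) $k_1+k_2<P/q+1$.*

*(b) Let $\tilde\xi$ agree with $\xi$ through index $k_T$ and continue with fresh signs. For every monotone $\varphi:[0,1]\to[0,1]$ and every function $|h|\le1$,*
$$
\big|\mathbb E[\varphi(s)h(T,U,\xi)]-\mathbb E[\varphi(s)h(T,U,\tilde\xi)]\big|\le\varepsilon.
$$

*(c) Given $O(\log(Mq))$ bits and calls to $f$, a fixed procedure recovers $\theta^1_{\le k_1}$ and $\theta^2_{\le k_2}$ in time polynomial in $Mq$, with failure probability at most $3\varepsilon$.*

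Each walk key displaces a more useful recall key, so a model with suboptimality $\delta$ has $k_2=O(1+\delta/\Delta)$, where $\Delta\asymp1/M$. The router stores walk key $k_2+1$ and uses it to split the tie supplied by Lemma 2.

**Theorem 2 (Every model is routable).** *Under Assumptions 1 and 2, let $M\ge C$ be a power of four, $\Delta=(4\log2)/M$, and $Q=8q\ge C\log M$. For some choice of keys, every budget $Q\le P\le Q/(4\Delta)$ satisfies*

$$
\Big|L^*(P)-\Big(\log2-\frac{\Delta P}Q\Big)\Big|\le\frac\Delta4, \tag{2}
$$

*and every $f\in\mathcal F_P$ satisfies*

$$
\boxed{G_Q(f)\ge\frac{c\,\Delta^{2/3}}{\min\{1,\ \Delta+\delta_P(f)\}^{1/6}}.}
$$

*The router runs in time polynomial in $MQ$, counting each call to $f$ as one step. Some model with at most $MQ/2$ parameters makes no errors. With it as the strong model, the router's advantage equals its gain in cascade accuracy.*

By (2), adding $Q$ parameters within this range lowers the floor by between $\Delta/2$ and $3\Delta/2$. Taking $\delta_P(f)=0$ therefore shows that (1) is tight up to a constant for every loss-optimal model. Larger suboptimality gives the rest of the trade-off.

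**Corollary 2 (The optimal trade-off).** *Suppose Assumptions 1 and 2 hold and $Q$ is a multiple of eight.*

*(a) For the task and budgets of Theorem 2, if $Q\ge C\Delta^{-1/3}\log(1/\Delta)$ and $12\Delta\le\delta\le\Delta P/Q$, then*
$$
\min\{G_Q(f):f\in\mathcal F_P,\ \delta_P(f)\le\delta\}=\Theta\big(\Delta^{2/3}\delta^{-1/6}\big).
$$

*(b) If $P\ge3Q$ and $Q\ge C(P/Q)^{1/3}\log(P/Q)$, then*
$$
\sup_{\text{binary tasks}}\ \min_{f\in\mathcal F_P}G_Q(f)=\Theta\big((Q/P)^{2/3}\big).
$$

## 5 Conclusion

The square-root routing bound is the correct worst-case guarantee for loss-optimal models. Other models can be polynomially harder to beat, and on some tasks they must give up log loss to do so. We have determined this trade-off up to constant factors.

**Limitations and further directions.** Our bounds are population statements with unoptimized constants. The models we construct are randomized, and the hard task is synthetic. Routability concerns the router's best escalation rate, whereas Zhang and Hardt's experiments average over rates. Like (1), our upper bound counts weak-model errors. It extends to cascade accuracy when the router meets at least as many strong-model errors as confidence routing does.

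The router in Theorem 2 calls the weak model on other inputs, which parameter sharing permits at no charge. For routers that see only the query and the model's output on it, Theorem 1 still applies, but we do not know whether it is tight.

## A Proofs and Additional Results

### A.1 Proofs for Section 3

We suppress the query when working pointwise and write $\langle u,f\rangle=\sum_yu(y)f(y)$.

The *tilt* of $f$ by $u$ is the model $f^u(y)\propto f(y)e^{u(y)}$. Let $\operatorname{osc}(u)=\max_yu(y)-\min_yu(y)$. Hoeffding's lemma, applied to the normalizer, gives

$$
L(f)-L(f^{\lambda u})\ge\lambda\,\mathbb E\big[u(Y)-\langle u,f\rangle\big]-\frac{\lambda^2}8\,\mathbb E\big[\operatorname{osc}(u)^2\big]. \tag{3}
$$

Comparing normalizers also gives

$$
|L(f^u)-L(f^{u'})|\le\mathbb E\operatorname{osc}(u-u'). \tag{4}
$$

**Proof of Proposition 1.** We raise the logits favored by the policies, then lower the top logits by an amount determined by the resulting confidence. Set $\alpha=\beta/n$, and let $\psi$ clip a real number to $[0,1]$.

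*Step 1: raise and cap the weights.* Let $w(y)=f(y)\exp(\alpha\sum_jb_j(y))$. For $z\ge0$, there is a unique $\tau\in(0,\max_y w(y)]$ with
$$\sum_y\big(\log(w(y)/\tau)\big)_+=z.$$
It is continuous and decreasing in $z$. Let $p_z(y)\propto\min\{w(y),\tau\}$. Its confidence
$$\kappa(z)=\frac1{\sum_y\min\{w(y)/\tau,1\}}$$
is continuous and nonincreasing in $z$.

For $z>0$, put $\pi_z(y)=(\log(w(y)/\tau))_+/z$. Let $\pi_0$ be a point mass on a maximizer of $w$. Then $\pi_z$ is a distribution on the maximizers of $p_z$, and $p_z\propto we^{-z\pi_z}$.

*Step 2: choose the thresholds.* Given $t\in[-1,1]^n$, choose $z$ on each query to solve

$$
z=\alpha\sum_jr_j,\qquad r_j=\psi\Big(\frac{\kappa(z)-t_j}\zeta\Big). \tag{5}
$$

The right side of the first equation is continuous, nonincreasing in $z$, and lies in $[0,\beta]$. Hence there is exactly one solution.

The resulting $\kappa$ is 1-Lipschitz in $t$ for the maximum norm. Indeed, if $\kappa'>\kappa+\|t'-t\|_\infty$, then $r_j'\ge r_j$ for all $j$. This gives $z'\ge z$ and $\kappa'\le\kappa$, a contradiction. Each $r_j$ is therefore $(2/\zeta)$-Lipschitz in $t$.

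The continuous function $\mathbb E r_j-(1-\rho_j)$ is nonnegative on the face $t_j=-1$ and nonpositive on the face $t_j=1$. By the Poincaré–Miranda theorem, these $n$ functions have a common zero in the cube. Round its coordinates to multiples of $\zeta^2$. Then

$$
|\mathbb E r_j-(1-\rho_j)|\le2\zeta. \tag{6}
$$

Write $p,\pi,\kappa$ for the resulting quantities, and set $a_j=r_j\pi$.

*Step 3: compare objectives.* Let $d=\alpha\sum_j(b_j-a_j)$. By Step 1 and (5), $p=fe^d/\Lambda$ for a normalizer $\Lambda$. Jensen's inequality gives $1=\Lambda\langle p,e^{-d}\rangle\ge\Lambda e^{-\langle p,d\rangle}$. Hence

$$
L(p)\le L(f)-\mathbb E\,d(Y)+\mathbb E\langle p,d\rangle.
$$

Since $\langle p,b_j\rangle\le\kappa|b_j|$ and $\langle p,a_j\rangle=\kappa r_j$,

$$
\mathbb E\langle p,b_j-a_j\rangle\le\mathbb E\big[(\kappa-t_j)(|b_j|-r_j)\big]+t_j\,\mathbb E\big[|b_j|-r_j\big].
$$

The first integrand is nonpositive unless $0<\kappa-t_j<\zeta$, so the first term is at most $\zeta$. The second is at most $3\zeta$, by (6) and the assumed rate of $b_j$. Thus $J(p;a)\le J(f;b)+4\zeta$.

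*Step 4: make $a_j$ the model's own policy.* Draw $y^*\sim\pi$ and an independent uniform $\nu\in[0,1]$. Define

$$
f'(y^*)=\frac{\kappa+\zeta(2+\nu)}{1+3\zeta},\qquad f'(y)=\frac{p(y)+\zeta(1-\nu)/(K-1)}{1+3\zeta}\quad(y\ne y^*). \tag{7}
$$

This model answers $y^*$, is $\zeta$-smooth, and has $L(f')\le L(p)+3\zeta$.

The event $\{\kappa+\zeta\nu>t_j+\zeta\}$ is an upper level set of its confidence. Over the draw of $\nu$, it has probability $r_j$. Confidence routing for $f'$ at rate $1-\mathbb Er_j$ therefore has value $\operatorname{val}(a_j)$. The value of confidence routing is 1-Lipschitz in the rate, so (6) gives
$$J(f')\le J(p;a)+5\zeta\le J(f;b)+9\zeta.$$
The construction stores only $t$, $n$, $\beta$ and $\zeta$. ∎

**Proof of Lemma 1.** Let $V$ be the confidence rank with random tie-breaking. Then $V$ is uniform on $[0,1]$, $B_{f,\rho}=\mathbf 1\{V\le\rho\}$, and the confidence is $\kappa=\chi(V)$ for a nondecreasing function $\chi$.

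Let $\rho=\mathbb EB$ and $u=B_{f,\rho}-B$. Because the two rates agree,
$$\gamma=\mathbb E[uZ],\qquad \mu:=\Pr(u=1)=\Pr(u=-1)\le\min\{\rho,1-\rho\}.$$
Since $u=1$ implies $V\le\rho$ and $u=-1$ implies $V>\rho$,

$$
\mathbb E[u(Z-\kappa)]=\gamma+\mathbb E\big[|u|\,|\kappa-\chi(\rho)|\big]. \tag{8}
$$

We consider up to three edits of $f$ and its confidence policies. Let $D\ge0$ be the largest decrease in the objective among them.

*Step 1: tilt the model.* Take a function $v$ with values in $\{-1,0,1\}$. Tilt $f$ by $\lambda v\mathbf 1\{y=\hat f\}$ and keep the old policies. Choose
$$\lambda=4\,\mathbb E[v(Z-\kappa)]/\mathbb Ev^2\in[-4,4],$$
or $\lambda=0$ if $\mathbb Ev^2=0$. Whenever this is one of our edits, (3) gives

$$
|\mathbb E[v(Z-\kappa)]|\le\sqrt{D\,\mathbb E[v^2]/2}. \tag{9}
$$

The first edit takes $v=u$, as in Zhang and Hardt's Lemma 1. If $\mu\le4/n$, then (8) and (9) give $\gamma\le2\sqrt{D/n}$, which proves the claim. From now on assume $\mu>4/n$.

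*Step 2: move the router to a grid rate.* Let $j=\lceil n\rho\rceil$ and $h=j/n-\rho<1/n$. Then $\rho+2h<1$. The second edit keeps $f$ and replaces its $j$th policy by

$$
b_j=\tfrac12\big[(1-B)+\mathbf 1\{V>\rho+2h\}\big]\mathbf 1\{y=\hat f\}.
$$

This policy has rate $j/n$. It differs from $a_{f,j/n}$ by $\frac12(u+v)\mathbf 1\{y=\hat f\}$, where
$$v=\mathbf 1\{\rho<V\le\rho+h\}-\mathbf 1\{\rho+h<V\le\rho+2h\}.$$
Hence $\gamma+\mathbb E[vZ]\le2nD/\beta$.

The third edit tilts along this $v$. Put $\sigma=\chi(\rho+2h)-\chi(\rho)$. We have $\mathbb E[v\kappa]\ge-h\sigma$ and $\mathbb Ev^2=2h$, so (9) yields

$$
\gamma\le\frac{2nD}\beta+\sqrt{\frac Dn}+\frac\sigma n. \tag{10}
$$

*Step 3: show that confidence is nearly flat.* The event $\{u=-1,\ V>\rho+2h\}$ has probability at least $\mu-2h\ge\mu/2$. On it, $\kappa-\chi(\rho)\ge\sigma$. By (8) and (9),
$$\sqrt{2\gamma\sigma\mu}\le\gamma+\sigma\mu/2\le\sqrt{D\mu}.$$
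Thus $\sigma\le D/(2\gamma)$.

If $D<n\gamma^2/16$, the last two terms of (10) sum to at most $\gamma/4+\gamma/32<\gamma/2$. In that case $D\ge\beta\gamma/(4n)$. ∎

**Proof of Theorem 1.** Set $n=\lceil m^{1/3}\rceil$, $\rho_j=j/n$ and $\gamma_0=50\sqrt H\,m^{-2/3}$. Choose powers of two
$$\beta\in\big(\sqrt H/2,\sqrt H\,\big],\qquad\zeta\in\Big(\frac H{200m},\frac H{100m}\Big].$$
For $C$ large, any procedure that stores $O(n\log(1/\zeta))$ bits costs at most $Q/6$ parameters.

Apply (7) to $f_0$ and its own answer. This gives a $\zeta$-smooth model $f^{(0)}$ with $\delta_P(f^{(0)})\le H+3\zeta$.

For any $\zeta$-smooth model, rounding a confidence threshold to the nearest multiple of $\zeta^2$ changes the decision with probability at most $\zeta$. We round all thresholds and tilt strengths in this way.

*Step 1: make progress in each round.* Suppose $k<m$ and $G_Q(f^{(k)})>\gamma_0$. Apply Lemma 1 to a router with advantage above $\gamma_0$.

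Rounding changes each policy's rate and value by at most $\zeta$. A tilt direction uses at most three thresholds and $|\lambda|\le4$, so by (4) rounding changes the loss by at most $25\zeta$. Proposition 1 now gives a $\zeta$-smooth model $f^{(k+1)}$. Using $m^{1/3}\le n\le2m^{1/3}$,

$$
J(f^{(k)})-J(f^{(k+1)})\ge\min\Big\{\frac{\beta\gamma_0}{4n},\frac{n\gamma_0^2}{16}\Big\}-35\zeta\ge\frac{2.7H}m. \tag{11}
$$

Each round adds at most $4Q/3$ parameters and retains all earlier components. Every model constructed therefore has at most $P-Q/3$ parameters.

*Step 2: bound the total progress.* Fix a rate $\rho$ and a constructed model $f^{(k)}$. Let $u=a_{f^{(k)},\rho}-a_{f^{(0)},\rho}$ and $A=\mathbb E\,u(Y)$.

Among policies $b$ of rate $\rho$, the policy $a_{f^{(0)},\rho}$ maximizes $\mathbb E\langle b,f^{(0)}\rangle$. Hence $\mathbb E\langle u,f^{(0)}\rangle\le0$. Also $\operatorname{osc}(u)\le2$. If $A>0$, then (3) shows that tilting $f^{(0)}$ by $Au$ lowers its loss by at least $A^2/2$.

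Rounding the two thresholds and the strength costs at most $4\zeta$, by (4). The rounded model belongs to $\mathcal F_P$. The floor therefore gives $A^2/2\le H+7\zeta$, so $A\le1.5\sqrt H$. Averaging over the rates $\rho_j$,

$$
J(f^{(0)})-J(f^{(k)})\le L(f^{(0)})-L(f^{(k)})+1.5H\le2.6H-\delta_P(f^{(k)}). \tag{12}
$$

*Step 3: stop.* Completing $m$ rounds would make (11) contradict (12). Some $k<m$ therefore has $G_Q(f^{(k)})\le\gamma_0$. The left side of (12) is nonnegative, so $\delta_P(f^{(k)})\le3H$. ∎

**Proof of Corollary 1.** Take $m=\lfloor\delta/(6\Delta)\rfloor\ge\delta/(12\Delta)$ and $H=2m\Delta\le\delta/3$. Since $2mQ\le P/3$, a loss-optimal $f_0\in\mathcal F_{P-2mQ}$ has $\delta_P(f_0)\le H$. The condition on $Q$ in Theorem 1 holds because $m\le1/\Delta$ and $2m/H=1/\Delta$. That theorem gives $\delta_P(f)\le\delta$ and
$$G_Q(f)\le50\sqrt{2\Delta}\,m^{-1/6}\le110\,\Delta^{2/3}\delta^{-1/6}.\qquad∎$$

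### A.2 A Single Escalation Rate

A model that needs to serve only one rate can do better than Theorem 2 allows for all rates together.

**Proposition 2 (Known rate).** *Under the hypotheses of Theorem 1, fix $\rho\in[0,1]$. There is $f\in\mathcal F_P$ with $\delta_P(f)\le3H$ against which every budget-$Q$ router of rate $\rho$ has advantage at most $6\sqrt H/m$.*

**Proof.** Repeat the proof of Theorem 1 with $n=1$ and $\rho_1=\rho$. Given a router with larger advantage, apply Proposition 1 directly to $b_1=(1-B)\mathbf 1\{y=\hat f\}$. The objective falls by at least $6\beta\sqrt H/m-9\zeta\ge2.7H/m$. Steps 2 and 3 are unchanged. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 2.** Let $a_i$ be the largest power of two not exceeding $i^{1/6}$, and set $a_0=1$. Then $a_i\in\{a_{i-1},2a_{i-1}\}$. We maintain
$$S_i\in a_i\mathbb Z,\qquad\mathbb ES_i^2\le2i,\qquad|S_i|\le2\sqrt i+a_i.$$

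*Step 1: find a large tie.* Write $a=a_i$. By Chebyshev's inequality, $|S_{i-1}|\le2\sqrt i$ with probability at least $1/2$. This interval contains at most $9\sqrt i/a$ multiples of $a/2$. Its most likely value $v_i$ therefore has probability at least $\mu=a/(18\sqrt i)$.

Since $U_i$ is independent of $S_{i-1}$, the event
$$E_i=\Big\{S_{i-1}=v_i,\ U_i\le\big\lceil M\mu/\Pr(S_{i-1}=v_i)\big\rceil\Big\}$$
has probability in $[\mu,\mu+1/M]$.

*Step 2: split it.* Set $d_i=a/2$ if $S_{i-1}\notin a\mathbb Z$, and $d_i=a\mathbf 1_{E_i}$ otherwise. Then $S_i\in a\mathbb Z$. Since $d_i\ge a/2$ on $E_i$,
$$\mathbb E\big[d_i\mathbf 1\{S_{i-1}=v_i\}\big]\ge\frac{a^2}{36\sqrt i}\ge\frac{i^{-1/6}}{144}.$$

*Step 3: check the bounds.* A step of size $a$ starts at $v_i$. A step of size $a/2$ occurs only when $a_{i-1}=a/2$. In both cases $|S_i|\le2\sqrt i+a$.

Steps of size $a$ contribute at most $a^2(\mu+1/M)\le19/18$ to $\mathbb Ed_i^2$. Half steps occur only at doubling times, so their total contribution through time $i$ is at most $a_i^2/3\le i/3$. Hence $\mathbb ES_i^2=\sum_{l\le i}\mathbb Ed_l^2\le2i$.

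The law of $S_i$ is supported on $O(\sqrt M)$ integers, with probabilities that are multiples of $(2M)^{-i}$. It can thus be computed recursively in polynomial time. ∎

The next proof uses the Goldreich–Levin theorem in the following form (O'Donnell, 2014, Section 3.5). Given query access to $g:\mathbb F_2^N\to\{\pm1\}$ and $\tau\in(0,1]$, a randomized algorithm runs in time polynomial in $N/\tau$ and returns at most $4/\tau^2$ strings. With probability at least $1/2$, they include every $\theta$ with $|\hat g(\theta)|\ge\tau$, where $\hat g(\theta)=\mathbb E_x[g(x)(-1)^{\langle\theta,x\rangle}]$.

**Proof of Lemma 3.** Put $\tau=\varepsilon/(6M)$.

*Step 1: define the indices.* For a type $T$ and an index $i$, consider the following extractor.

1. Evaluate $s$ on a random query of type $T$, obtaining $s'$.
2. Draw a second query of type $T$. Fix everything in it except $x_i$, including the model's auxiliary draws.
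3. Define $g(x_i)=1$ if $s\ge s'$, and $g(x_i)=-1$ otherwise.
4. Run Goldreich–Levin on $g$ and output a uniform member of the list, if it is nonempty.

Call a string *likely* for $(f,T,i)$ if it is output with probability at least $\tau^4/8$. There are at most $8/\tau^4$ such strings. For a fixed $f$ they do not depend on the keys, because the query distribution does not. For $i=0$, declare the empty string likely. Let $k_T$ be the largest $i$ for which $\theta^T_{\le i}$ is likely.

*Step 2: prove (a).* Choose the keys uniformly and fix $(j,k)\ne(0,0)$. By Assumption 2, the probability that some model in $\mathcal F_{(j+k-1)q}$ makes both $\theta^1_{\le j}$ and $\theta^2_{\le k}$ likely is at most
$$2^{(j+k-1)q+1}\,(8/\tau^4)^2\,2^{-(j+k)q}=128\,\tau^{-8}2^{-q}.$$
For $q\ge C\log M$, the sum over the at most $(2M+1)^2$ pairs is less than one. Fix keys for which none of these events occurs. Since the classes $\mathcal F_P$ are nested, (a) follows.

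*Step 3: prove (b).* Condition on $T$. Fix $i>k_T$ and a function $d(U,\xi_{<i})$ with $|d|\le1$. We claim that every upper interval $I\subseteq[0,1]$ satisfies

$$
\big|\mathbb E[\mathbf 1\{s\in I\}\,d\,\xi_i]\big|\le3\tau. \tag{13}
$$

Suppose not. Then $\Pr(s\in I)>3\tau$. With probability $\tau$, the randomized rank of $s'$ falls in the lowest $\tau$ of the ranks belonging to $I$. In that case the events $\{s\ge s'\}$ and $\{s\in I\}$ differ with probability at most $\tau$. Since $\mathbb E[d\xi_i]=0$, it follows that $|\mathbb E[g\,d\,\xi_i]|>4\tau$.

Both $d$ and $e_i$ are fixed by the restriction in item 2. Averaging first over $x_i$ thus gives $\mathbb E|\hat g(\theta^T_{\le i})|>4\tau$. At least a $\tau$ fraction of restrictions must then have $|\hat g(\theta^T_{\le i})|\ge\tau$. So the extractor outputs $\theta^T_{\le i}$ with probability at least
$$\tau\cdot\tau\cdot\frac12\cdot\frac{\tau^2}4=\frac{\tau^4}8.$$
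This contradicts $i>k_T$ and proves (13).

Every nondecreasing $\varphi:[0,1]\to[0,1]$ is an average of indicators of upper intervals. Thus (13) holds with $\varphi(s)$ in place of the indicator. The nonincreasing case follows by considering $1-\varphi$. Finally, we can write
$$h-\mathbb E[h\mid U,\xi_{\le k_T}]=\sum_{i>k_T}h_i(U,\xi_{<i})\,\xi_i,\qquad |h_i|\le1.$$
There are at most $2M$ terms, so the difference in (b) is at most $6M\tau=\varepsilon$. Averaging over $T$ proves (b).

*Step 4: prove (c).* For each type with $k_T\ge1$, run the extractor $R=\lceil8\tau^{-4}\log(1/\varepsilon)\rceil$ times at index $k_T$. The correct prefix is absent with probability at most $\varepsilon$ per type.

View the outputs as integers below $2^{2Mq}$. Store $k_1$, $k_2$, a prime, and the residues of the two correct prefixes modulo that prime. For each type, select the first output with the stored residue.

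Two distinct integers in this range agree modulo at most $2Mq$ primes. For a uniform choice among the first $\lceil4RMq/\varepsilon\rceil$ primes, a false match therefore has probability at most $\varepsilon$. Some fixed prime does at least as well, and it has $O(\log(Mq))$ bits. ∎

**Proof of Theorem 2.** Use the keys from Lemma 3, and set $\Delta_0=\Delta/8=(\log2)/(2M)$. Fix $f\in\mathcal F_P$. Since $P/q\le M/(2\log2)$, part (a) gives $k_1+k_2<M$. Define
$$\eta_y=\Pr(Y=y\mid T,U,\xi_{\le k_T}).$$
A tilde marks a quantity computed with $\tilde\xi$ in place of $\xi$. In particular, $\Pr(\tilde Y=y\mid X)=\eta_y$.

*Step 1: bound the model's loss from below.* The function $\ell_y(s)=-\log(f(y\mid X)+\varepsilon)$ is monotone in $s$, and its range has length $\log(1+1/\varepsilon)$. Rescale it to $[0,1]$ and apply part (b) for each $y$. Additive constants cancel because $Y$ and $\tilde Y$ have the same law. Writing $\operatorname{Ent}$ for entropy,

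$$
\begin{aligned}
L(f)&\ge\mathbb E\,\ell_{\tilde Y}(s)-2\varepsilon\log(1+1/\varepsilon)\\
&\ge\mathbb E\operatorname{Ent}(\eta)-\log(1+2\varepsilon)-2\varepsilon\log(1+1/\varepsilon)\\
&\ge\mathbb E\operatorname{Ent}(\eta)-\Delta_0.
\end{aligned}
$$

The second line is Gibbs' inequality, and the third uses $M\ge C$.

On recall queries the mean entropy is $(1-k_1/M)\log2$. On walk queries it is at least
$$\log2-4\,\mathbb E(p_{k_2}-\tfrac12)^2\ge\log2-\frac{k_2}{8M}.$$
Average the two types and use $1/(16M)\le\Delta_0/4$. Then part (a) gives

$$
L(f)\ge\log2-\Delta_0\Big(k_1+\frac{k_2}4+1\Big)\ge\log2-\Delta_0\Big(\frac Pq+2\Big)+\frac34\Delta_0k_2. \tag{14}
$$

*Step 2: locate the floor.* Store the first $j=\lfloor P/q\rfloor-1$ recall keys. This costs at most $jq+C_0\log(jq+2)\le P$ parameters. Answer recall queries with $U_1\le j$ with certainty, and predict uniformly on all other queries. The loss is $\log2-j\Delta_0$, so
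$$L^*(P)\le\log2-\Delta_0(P/q-2).$$
Together with (14), this proves (2). It also gives $\delta_P(f)\ge\Delta_0(3k_2/4-4)$, and hence

$$
k_2+1\le\min\Big\{M,\ \frac{11(\Delta+\delta_P(f))}\Delta\Big\}. \tag{15}
$$

*Step 3: bound the value of confidence routing.* Fix any $t\in[0,1]$ and any rate $\rho$. Let $\varphi_y(s)$ be the probability, given $s$, that confidence routing keeps the query and answers $y$. Then $\varphi_1$ is nondecreasing and $\varphi_0$ is nonincreasing. Part (b), applied for each $y$, gives

$$
\mathbb E[(1-B_{f,\rho})(Z-t)]\le\sum_y\mathbb E[\varphi_y(s)(\eta_y-t)]+2\varepsilon\le\mathbb E(\eta_{\hat f}-t)_++2\varepsilon. \tag{16}
$$

*Step 4: route with one more key.* Put $i=k_2+1\le M$. Define $\eta_y^+$ like $\eta_y$, but also condition on $\xi_i$ on walk queries. Let $B$ keep a query exactly when $\eta^+_{\hat f}>t$.

For each $y$, apply part (b) with $\varphi(s)=\mathbf 1\{\hat f=y\}$ and $h=\mathbf 1\{\eta_y^+>t\}(\mathbf 1\{Y=y\}-t)$. This gives

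$$
\mathbb E[(1-B)(Z-t)]\ge\mathbb E(\tilde\eta^+_{\hat f}-t)_+-2\varepsilon. \tag{17}
$$

On recall queries, $\tilde\eta^+_{\hat f}=\eta_{\hat f}$. On walk queries, given $X$, it equals $\eta_{\hat f}\pm d_i/(8\sqrt M)$ with a fair sign. Evaluating the positive part exactly where $\eta_{\hat f}=t$, and using Jensen's inequality elsewhere,

$$
\mathbb E(\tilde\eta^+_{\hat f}-t)_+-\mathbb E(\eta_{\hat f}-t)_+\ge\frac{\mathbb E\big[d_i\mathbf 1\{T=2,\ \eta_{\hat f}=t\}\big]}{16\sqrt M}. \tag{18}
$$

On $\{T=2,\ S_{i-1}=v_i\}$, the quantity $\eta_{\hat f}$ is one of the two numbers $\frac12\pm v_i/(8\sqrt M)$, whatever the model answers. By Lemma 2, one of these two choices of $t$ makes the numerator in (18) at least $i^{-1/6}/576$.

Take $\rho=\mathbb EB$ and subtract (16) from (17). The terms in $t$ on the left cancel, leaving

$$
\operatorname{adv}(B)\ge\frac{i^{-1/6}}{9216\sqrt M}-4\varepsilon.
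$$

*Step 5: implement the router.* Store walk key $i$, the bit that selects $t$, and the information from part (c). These take $q+O(\log(Mq))$ bits, so they cost at most $8q=Q$ parameters. After recovering the two prefixes, the router computes $\eta^+$ in polynomial time.

It disagrees with $B$ with probability at most $3\varepsilon$. Its value and rate each change by at most that amount, so its advantage changes by at most $6\varepsilon$. Since $i\le M$, $\varepsilon=M^{-2}$ and $M\ge C$,

$$
G_Q(f)\ge\frac{i^{-1/6}}{9216\sqrt M}-10\varepsilon\ge\frac{(k_2+1)^{-1/6}}{20000\sqrt M}.
$$

Substituting (15) and $M=(4\log2)/\Delta$ proves the lower bound.

Finally, the first $M$ recall keys and all $2M$ walk keys determine $Y$ on every query. Storing them costs at most $4Mq=MQ/2$ parameters. This strong model corrects every escalated error and introduces none. ∎

**Proof of Corollary 2.** For (a), equation (2) verifies the hypothesis of Corollary 1 with $2\Delta$ in place of $\Delta$. This gives the upper bound, and Theorem 2 gives the lower bound.

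For the upper bound in (b), apply Theorem 1 with the uniform model as $f_0$, with $H=1$, and with $m=\lfloor(P-Q)/(2Q)\rfloor\ge P/(5Q)$. For the lower bound, let $M$ be the smallest power of four that is at least $12P/Q$ and large enough for Theorem 2. Then $P\le Q/(4\Delta)$ and $\Delta=\Theta(Q/P)$. Every $f\in\mathcal F_P$ on that task has $G_Q(f)\ge c\Delta^{2/3}$. ∎
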